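# Stratified Sampling for Shapley-like Values at High Confidence: A Logarithmic-Mean Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratifying by coalition size lowers the per-sample variance of a Shapley-like value estimator from $V=W+B$ to $W$, where $W$ and $B$ are the variances within and between the $n$ strata. We determine how much of this gain survives when one player's value must be estimated within $\varepsilon$ with probability $1-\delta$, given only the bounds $W$ and $B$.

For arbitrary stratum weights and distributions, $\varepsilon^2\le\min\{W,B\}$ and $\delta\le1/4$, we find the optimal sample size up to an absolute constant factor and an additive $O(n)$. The lower bound covers all adaptive algorithms.

For the Shapley weights we also find the exact constants, in an asymptotic regime where $W,B$ are fixed, $\varepsilon\to0$, $n\varepsilon^2\to\infty$, and the budget is $\omega(n\log n)$. The optimal sample size is then $(2+o(1))\Lambda\ln(1/\delta)/\varepsilon^2$. Stratifying after sampling gives $\Lambda=(V+\sqrt{VW})/2$. Stratifying before sampling gives the logarithmic mean $\Lambda=(V-W)/\ln(V/W)$. Sequential allocation gives a third constant, which is at least half the logarithmic mean and always exceeds $W$. If also $\ln(1/(\varepsilon\delta))=o(n)$, these constants are optimal for cooperative games as well.

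**Additional Key Words and Phrases:** Shapley-like value; stratified sampling; minimax lower bound; sub-Gaussian estimation

## 1 Introduction

The Shapley value [19], the Banzhaf value [20] and the Beta Shapley value [12] measure a player's contribution by averaging marginal contributions over exponentially many coalitions. They are usually estimated by sampling, and the samples are often stratified by coalition size.

Pang et al. [18] recently proposed ASSS, which adapts the strata to the budget either after sampling (ASSS-A) or before sampling (ASSS-B). Their variance analysis rests on the fact that proportional stratification removes the between-stratum variance $B$ and leaves the within-stratum variance $W$. They then convert a variance $\sigma^2$ into a sample size for an $(\varepsilon,\delta)$-approximation. The result is $O(\sigma^2\log(1/\delta)/\varepsilon^2)$ under normality, but $O(\sigma^2/(\delta\varepsilon^2))$ under a variance bound alone [18, Theorems 5.15 and 5.16]. They close by asking for the best joint choice of strata and sample sizes when prior information is available.

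Without strata, normality is unnecessary. Catoni's estimator [5] needs only about $2V\ln(1/\delta)/\varepsilon^2$ samples, where $V=W+B$. *Can a stratified estimator replace $V$ by $W$ in this bound?* The following example shows the obstacle.

**Example 1.1.** Draw three samples from each of $n$ equally weighted strata. Suppose all marginal contributions are zero except in one stratum, where they equal $1$ with probability $0.99$ and $0$ otherwise. The value is $0.99/n$, and the stratified mean has standard deviation about $0.057/n$.

With probability $10^{-6}$, every sample is zero. The data then cannot distinguish this instance from its negative. So on one of the two instances, every estimator is off by more than 17 standard deviations with probability at least $5\cdot10^{-7}$. A normal law has this tail probability at about 5 standard deviations.

We show that rare misleading strata determine the optimal sample size. The governing quantity is the logarithmic mean of $W$ and $V$,
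$$L(W,B)=\frac{B}{\ln(1+B/W)}=\frac{V-W}{\ln V-\ln W}.$$

**Table 1.** The constant $\Lambda$ in the sample size $(2+o(1))\Lambda\ln(1/\delta)/\varepsilon^2$. The last three rows are exact for equal weights in the regime of Theorem 5.4.

| Method | $\Lambda$ | $W=1,\ V=100$ |
|---|---|---|
| stratified, assuming normality | $W$ | 1 |
| unstratified [5] | $V$ | 100 |
| stratify after sampling | $\Lambda_{\mathsf A}=(V+\sqrt{VW})/2$ | 55 |
| stratify before sampling | $\Lambda_{\mathsf B}=L(W,B)$ | 21.5 |
| sequential allocation | $\Lambda_{\mathsf S}=\sup_{0<u\le W}\{W-u+\frac12L(u,B)\}$ | 10.7 |

Our contributions are as follows. All concern the value of one player, with $W$ and $B$ known.

- We determine the **optimal sample size** for arbitrary weights, up to a constant factor and an additive $O(n)$, when $\varepsilon^2\le\min\{W,B\}$ and $\delta\le1/4$ (Theorems 4.1 and 5.1).
- We determine **how many strata a budget supports**. With equal weights and no bound on $B$, a budget $m$ achieves the accuracy predicted under normality, up to constants, exactly when $n=O(m/\log(1/\delta))$ (Corollary 5.2).
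- We prove the **exact asymptotic constants** in Table 1 (Theorems 4.2 and 5.4). In that regime, stratifying after sampling saves less than a factor of two, however small $W$ is.
- We transfer the lower bounds for the Shapley value to **games with arbitrary queries**, provided $\varepsilon$ and $\delta$ tend to zero subexponentially in $n$ (Theorem 6.1).

Section 2 reviews related work and Section 3 defines the model. Sections 4 and 5 give the lower and upper bounds. Section 6 treats games, and Section 7 concludes. The proofs are in the appendix.

## 2 Related Work

We review sampling for Shapley-like values and then mean estimation at high confidence.

**Shapley-like values.** References [4, 16] developed stratified estimators and allocation rules. Reference [3] gave stratified empirical Bernstein bounds, which require a known range. Among recent methods, Adalina [14] estimates the whole value vector with logarithmic dependence on $1/\delta$ for bounded utilities. EASE [15] optimizes the first-order mean squared error. These results do not identify the best confidence attainable from the stratified variances.

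**Mean estimation.** For one distribution, Reference [5] obtained the sharp constant $2V$, and Reference [13] removed the need to know $V$. References [6, 8] study the limits of sub-Gaussian estimators and intervals. Reference [11] determines optimal confidence rates for integrating smooth functions and examines stratified sampling in that setting.

The closest works are [18] and [5], and we borrow several further ideas. Lower bounds from rare outliers are standard [5, 6]. The logarithm in Algorithm 1 comes from Bennett's inequality [1]. The extremal Hellinger affinity for given means and variances appears in [17]. Building estimators from pairwise tests is also established [2, 10], although the theory in [10] needs a convex parameter set, which we do not have. We know of no earlier work giving the sample size in Theorems 4.1 and 5.1 or the last three constants in Table 1.

## 3 Preliminaries

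### 3.1 Shapley-like Values

Fix a game $v$ on $\mathcal N=\{1,\dots,n\}$ and a player $i$. Let $P_k$ be the law of $v(\mathcal S\cup\{i\})-v(\mathcal S)$ for a uniformly random $\mathcal S\subseteq\mathcal N\setminus\{i\}$ of size $k-1$. Write $\mu_k$ and $\sigma_k^2$ for its mean and variance. A Shapley-like value has the form
$$\phi=\sum_{k=1}^np_k\mu_k,\qquad p_k>0,\quad\sum_kp_k=1.$$
The Shapley value has $p_k=1/n$. The auxiliary quantity $\phi_i^*$ that ASSS estimates is also a weighted sum of stratum means [18, Equation 5], so our upper bounds apply to it with the corresponding weights.

### 3.2 The Sampling Model

An *instance* is a tuple $(P_1,\dots,P_n)$ of laws on $\mathbb R$. For $0<W<\infty$ and $0<B\le\infty$, the class $\mathcal P(W,B)$ contains the instances with
$$\sum_kp_k\sigma_k^2\le W,\qquad\sum_kp_k(\mu_k-\phi)^2\le B.\tag{1}$$

A *sample* is an independent draw from one $P_k$, observed together with $k$. An *unstratified sample* first picks $k$ with probability $p_k$, so it has mean $\phi$ and variance at most $V=W+B$. We distinguish three types of randomized algorithms.

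- **Type $\mathsf A$ (after).** All samples are unstratified, as in post-stratification [9] and ASSS-A.
- **Type $\mathsf B$ (before).** The strata of all samples are chosen before any value is seen, as in ASSS-B.
- **Type $\mathsf S$ (sequential).** Each stratum may be chosen using all earlier values.

The output may be any function of the data. In particular, it may be biased, and it may merge or discard strata.

An algorithm is *$(\varepsilon,\delta)$-accurate* if $\Pr(|\hat\phi-\phi|\ge\varepsilon)\le\delta$ on every instance in $\mathcal P(W,B)$. Let $m_{\mathsf X}$ be the least worst-case sample size of an accurate algorithm of type $\mathsf X$. Then $m_{\mathsf S}\le m_{\mathsf B}\le m_{\mathsf A}$.

Call stratum $k$ *heavy* if $p_k\ge\varepsilon^2/B$, and *light* otherwise. Define
$$L_k=L\big(W,\min\{B,\varepsilon^2/p_k\}\big),\qquad\Gamma=\frac1{\varepsilon^2}\sum_{k=1}^np_kL_k.$$
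Note that $L_k\ge W$.

## 4 Limitations of Stratified Sampling

An algorithm that has seen only zeros must rule out the situation of Example 1.1 in every sufficiently heavy group of strata. Disjoint groups need separate samples, which gives the following bound.

**Theorem 4.1.** *For any weights, $\varepsilon^2\le B$ and $\delta<1/2$,*
$$m_{\mathsf S}\ge\tfrac13\,\Gamma\ln\frac1{2\delta}.$$
*If all strata are heavy, the factor $\frac13$ can be omitted.*

If all strata are light, then $\Gamma=L(W,B)/\varepsilon^2$. Stratification then divides the variance by $V/W$, but at high confidence it divides the sample size by only $O(1+\log(V/W))$.

The proof uses only values of magnitude at most $V/\varepsilon$. The bound therefore also holds for marginal contributions in $[-1,1]$ whenever $V\le\varepsilon$.

Three different pairs of hard instances give the constants in Table 1.

**Theorem 4.2.** *Let $p_k=1/n$ and fix $W,B\in(0,\infty)$. Suppose $\varepsilon\to0$, $n\varepsilon^2\to\infty$ and $\delta\to0$. Then for each $\mathsf X\in\{\mathsf A,\mathsf B,\mathsf S\}$,*
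$$m_{\mathsf X}\ge(2-o(1))\,\Lambda_{\mathsf X}\,\frac{\ln(1/\delta)}{\varepsilon^2}.$$

Since $L(u,B)/u\to\infty$ as $u\to0$, we have $\Lambda_{\mathsf S}>W$ for every $B>0$. In this regime no algorithm attains the constant predicted under normality.

## 5 Optimal Stratified Sampling

Section 5.1 matches Theorem 4.1 with a simple algorithm. Section 5.2 matches the constants of Theorem 4.2.

### 5.1 Logarithmic Sample Allocation

Algorithm 1 allocates samples in proportion to $p_kL_k$ (Line 4). Each heavy stratum gets its own center, while the light strata share one (Lines 5–6). Fresh samples then correct the centers through a clipped sum (Line 7). Here $\operatorname{clip}_d$ denotes projection onto $[-d/2,d/2]$.

**Algorithm 1: Logarithmic allocation with clipping.**

*Input:* $p_1,\dots,p_n$, $W$, $B$, $\varepsilon$, $\delta$. *Output:* $\hat\phi$.

1. $\ell\leftarrow\ln(4/\delta)$; $\kappa\leftarrow2\ell/\varepsilon$;
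2. $c\leftarrow$ a median of $\lceil2\ell\rceil$ unstratified samples;
3. **for** $k=1$ to $n$ **do**
4. &emsp; $m_k\leftarrow\lceil80\,\ell\,p_kL_k/\varepsilon^2\rceil+3$;
5. &emsp; **if** $k$ is heavy **then** $c_k\leftarrow$ a median of $m_k$ samples from $P_k$; $d_k\leftarrow1$;
6. &emsp; **else** $c_k\leftarrow c$; $d_k\leftarrow\max\{1,\ln(1+B/W)\}$;
7. &emsp; draw fresh $Y_1,\dots,Y_{m_k}$ from $P_k$; $\Phi_k\leftarrow\sum_j\operatorname{clip}_{d_k}\big(\kappa p_k(Y_j-c_k)/m_k\big)$;
8. **return** $\sum_kp_kc_k+\kappa^{-1}\sum_k\Phi_k$.

**Theorem 5.1.** *For any weights, $\varepsilon^2\le W$ and $\delta<1/2$, Algorithm 1 is $(\varepsilon,\delta)$-accurate. Consequently,*
$$m_{\mathsf B}\le163\,\Gamma\ln\frac4\delta+8n.$$

Pang et al. argue that smaller budgets call for fewer strata. Theorems 4.1 and 5.1 give a quantitative version that applies to every estimator.

**Corollary 5.2.** *Let $p_k=1/n$, $B=\infty$, $\varepsilon^2\le W$ and $\delta\le1/4$. Put $m_0=W\ln(1/\delta)/\varepsilon^2$ and $t=n\ln(1/\delta)/m_0$. For an absolute constant $C$,*
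$$\frac{t}{2\ln(1+t)}\le\frac{m_{\mathsf S}}{m_0}\le\frac{m_{\mathsf B}}{m_0}\le C(1+t).$$
*Thus $O(m_0)$ samples suffice if and only if $n=O(m_0/\ln(1/\delta))$.*

### 5.2 Stratification after, before and during Sampling

To attain the exact constants, we replace the clipped sum by a statistic that treats the samples of a stratum jointly.

View $\Lambda_{\mathsf X}$ as a function of $(W,B)$. It is homogeneous of degree one and concave. For $\mathsf A$ this follows from concavity of the geometric mean. For $\mathsf B$ it follows from $L=\int_0^1V^xW^{1-x}dx$. For $\mathsf S$ it follows because partial maximization preserves concavity.

Hence, for fixed $W,B\in(0,\infty)$, there are $\alpha_0,\beta_0$ such that
$$\Lambda_{\mathsf X}(W',B')\le2(\alpha_0B'+\beta_0W')\quad\text{for all }W',B'>0,\tag{2}$$
with equality at $(W,B)$. Since $\Lambda_{\mathsf X}(W',B')\ge W'$, we have $\alpha_0\ge0$ and $\beta_0\ge1/2$.

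**Lemma 5.3.** *Fix $\mathsf X,W,B$ and $\eta\in(0,1)$, and put $\alpha=\alpha_0+\eta$ and $\beta=\beta_0+\eta$. There are positive constants $C,M,\tau$ with the following property. For all integers $n\ge2$ and $r\ge C\ln n$, some statistic $\Phi$ satisfies*
$$\ln\mathbb Ee^{\pm\Phi}\le r(\pm\mu+\alpha\mu^2+\beta s^2)+1/n\tag{3}$$
*under every law with mean $\mu$ and variance $s^2$. It uses the following independent samples $Y_j$ from that law:*

- *for $\mathsf A$, a Poisson number of samples with mean $(1+\eta)r$;*
- *for $\mathsf B$, exactly $r$ samples;*
- *for $\mathsf S$, first $r$ samples, and then $Mr$ more if $\sum_{j\le r}\min\{Y_j^2,1\}>\tau^3r$.*

Summing these statistics over the strata gives our main result.

**Theorem 5.4.** *Let $p_k=1/n$ and fix $W,B\in(0,\infty)$. Suppose that*
$$\varepsilon\to0,\qquad n\varepsilon^2\to\infty,\qquad\frac{\ln(1/\delta)}{\varepsilon^2\,n\ln n}\to\infty.$$
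*Then for each $\mathsf X\in\{\mathsf A,\mathsf B,\mathsf S\}$,*
$$m_{\mathsf X}=(2+o(1))\,\Lambda_{\mathsf X}\,\frac{\ln(1/\delta)}{\varepsilon^2}.$$

For example, the conditions hold when $\varepsilon^2=(\ln n)/n$ and $\ln(1/\delta)=\ln^3n$. The last condition says that the budget far exceeds the $n\ln n$ unstratified samples needed to fill one player's strata. So the loss relative to $W$ persists well beyond the point where empty strata become unlikely.

## 6 Lower Bounds for Games

In a game, the strata are finite and an algorithm may choose its coalitions. A *query* now returns the marginal contribution of player $i$ to one coalition. Type $\mathsf A$ draws its coalitions independently according to the Shapley weights. Type $\mathsf B$ chooses arbitrary coalitions in advance, and type $\mathsf S$ chooses them adaptively.

The upper bounds apply directly, with two utility evaluations per query. The lower bounds also carry over.

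**Theorem 6.1.** *Consider the Shapley value of one player. Fix $W\in(0,\infty)$ and $B\in(0,\infty]$. Let $n\to\infty$ and $\varepsilon,\delta\to0$ with $\ln(1/(\varepsilon\delta))=o(n)$. Suppose an algorithm is $(\varepsilon,\delta)$-accurate on all games satisfying (1).*

*(a) It needs at least $(\frac13-o(1))\,\Gamma\ln(1/\delta)$ queries.*

*(b) If $B<\infty$, $n\varepsilon^2\to\infty$ and it has type $\mathsf X$, it needs at least $(2-o(1))\Lambda_{\mathsf X}\ln(1/\delta)/\varepsilon^2$ queries.*

The hard games have $v(\mathcal S)=0$ whenever $i\notin\mathcal S$. One query therefore simulates one utility evaluation, and the bounds also hold for utility evaluations.

## 7 Conclusions

Under variance bounds alone, the factor $1/\delta$ in the Chebyshev guarantee of [18] can be improved to $\log(1/\delta)$. When the strata are light, however, the variance in front of it is at least of the order of the logarithmic mean of the stratified and unstratified variances. Stratifying after, before and during sampling then have three different optimal constants in the regime of Theorem 5.4.

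Our estimators use $W$ and $B$ as inputs, and the statistics of Lemma 5.3 are designed for the proof rather than for practical use. We have not treated the Euclidean error of the whole value vector. It remains open whether the exact constants can be attained without knowing the variances, and what they are with a bounded number of samples per stratum.

## References

[1] G. Bennett. 1962. Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.* 57.

[2] L. Birgé. 2006. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

[3] M. A. Burgess and A. C. Chapman. 2021. Approximating the Shapley value using stratified empirical Bernstein sampling. *IJCAI*.

[4] J. Castro, D. Gómez, E. Molina, and J. Tejada. 2017. Improving polynomial estimation of the Shapley value by stratified random sampling with optimum allocation. *Comput. Oper. Res.* 82.

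[5] O. Catoni. 2012. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.

[6] L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. 2016. Sub-Gaussian mean estimators. *Ann. Statist.* 44.

[7] M. Jerrum, L. Valiant, and V. Vazirani. 1986. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43.

[8] I. Hammouda, S. Minsker, and M. Ndaoud. 2026. Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the limits of inference. arXiv:2610.15799.

[9] D. Holt and T. M. F. Smith. 1979. Post stratification. *J. Roy. Statist. Soc. A* 142.

[10] A. Juditsky and A. Nemirovski. 2009. Nonparametric estimation by convex programming. *Ann. Statist.* 37.

[11] R. J. Kunsch and D. Rudolf. 2019. Optimal confidence for Monte Carlo integration of smooth functions. *Adv. Comput. Math.* 45.

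[12] Y. Kwon and J. Zou. 2022. Beta Shapley: a unified and noise-reduced data valuation framework for machine learning. *AISTATS*.

[13] J. C. H. Lee and P. Valiant. 2021. Optimal sub-Gaussian mean estimation in $\mathbb R$. *FOCS*.

[14] W. Li, Y. Yu, and B. K. H. Low. 2026. Adalina: adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438.

[15] Z. Liu, K. Lee, Y. Zhang, and W. Tang. 2026. First-order efficiency for probabilistic value estimation via a statistical viewpoint. arXiv:2605.02827.

[16] S. Maleki, L. Tran-Thanh, G. Hines, T. Rahwan, and A. Rogers. 2013. Bounding the estimation error of sampling-based Shapley value approximation. arXiv:1306.4265.

[17] T. Nishiyama. 2020. A tight lower bound for the Hellinger distance with given means and variances. arXiv:2010.13548.

[18] J. Pang, J. Zhang, J. Song, J. Liu, and K. Ren. 2026. ASSS: adaptive stratified sampling for Shapley-like values. *Proc. ACM Manag. Data* 4(3), Article 139.

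[19] L. S. Shapley. 1953. A value for n-person games. *Contributions to the Theory of Games II*.

[20] J. T. Wang and R. Jia. 2023. Data Banzhaf: a robust data valuation framework for machine learning. *AISTATS*.

## Appendix

### A Proof of Theorem 4.1

Let $J$ be a set of strata with positive total weight $\omega\ge\varepsilon^2/B$. Put
$$a=\varepsilon/\omega,\qquad t=\varepsilon^2/(\omega W).\tag{4}$$
Suppose the strata in $J$ all have mean $a$, or all have mean $-a$, with variance $a^2/t$, and the other strata are identically zero. Then $\phi=\pm\varepsilon$. The within-stratum variance is $\omega a^2/t=W$, and the between-stratum variance is at most $\omega a^2\le B$. So the instance lies in $\mathcal P(W,B)$.

The *hidden pair* realizes these moments as follows. A sample from $J$ equals $0$ with probability $1/(1+t)$. Otherwise it equals $a(1+t)/t$ in the positive instance and $-a(1+t)/t$ in the negative one.

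Let $\mathbb E_0$ refer to the all-zero instance, and let $N_J$ count the samples from $J$. Under either member of the pair, a run that sees only zeros has $(1+t)^{-N_J}$ times its probability under the all-zero instance. An output $\hat\phi\le0$ fails on the positive instance, and an output $\hat\phi>0$ fails on the negative one. By Jensen's inequality,
$$2\delta\ge\mathbb E_0(1+t)^{-N_J}\ge(1+t)^{-\mathbb E_0N_J}.$$
Hence $\mathbb E_0N_J\ge\ln(1/(2\delta))/D_J$, where $D_J=\ln(1+\varepsilon^2/(\omega W))$.

Make each heavy stratum a group of its own. For such a group, $1/D_J=p_kL_k/\varepsilon^2$. If all strata are heavy, summing over the groups proves the claim.

Otherwise put $\omega_0=\varepsilon^2/B$ and $D=\ln(1+B/W)$. Greedily pack the light strata into $G$ groups with weights in $[\omega_0,2\omega_0)$, leaving weight less than $\omega_0$. Every group, heavy or light, has $1/D_J\ge1/D$. At least one group exists because $\omega_0\le1$.

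The light strata contribute at most $(2G+1)/D$ to $\Gamma$. Thus $\Gamma\le3\sum_J1/D_J$, and summing the bounds on $\mathbb E_0N_J$ completes the proof. ∎

### B Proof of Theorem 4.2

We may assume that the algorithm takes exactly $m$ samples.

**Types $\mathsf A$ and $\mathsf B$.** Let $J$ consist of the $\lceil n\varepsilon^2/B\rceil$ strata with the smallest expected sample counts. Then $\omega=(1+o(1))\varepsilon^2/B$ and $\mathbb EN_J\le m\omega$. In (4), $t\to B/W$.

In $J$, use the two laws on $\{\pm a\sqrt{(1+t)/t}\}$ with means $a$ and $-a$. Both have variance $a^2/t$, so both instances lie in $\mathcal P(W,B)$. The two atom probabilities have product $\rho^2/4$, where $\rho=(1+t)^{-1/2}$.

Condition on the sampled strata, which are independent of the values, and write $N=N_J$. The two failure probabilities sum to at least the overlap of the two laws of the data. The sign patterns with $\lfloor N/2\rfloor$ plus signs contribute at least
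$$\binom N{\lfloor N/2\rfloor}\Big(\frac\rho2\Big)^{N+1}\ge\frac{\rho^{N+1}}{2(N+1)}$$
to this overlap. Therefore $4\delta/\rho\ge\mathbb E[\rho^N/(N+1)]$.

For type $\mathsf B$, the function $\rho^x/(x+1)$ is convex and decreasing, so $4\delta/\rho\ge\rho^{m\omega}/(m\omega+1)$. As $\delta\to0$, this gives $m\omega\ln(1/\rho)\ge(1-o(1))\ln(1/\delta)$. The claim follows from $B/\ln(1/\rho)\to2\Lambda_{\mathsf B}$.

For type $\mathsf A$, $N$ is binomial with parameters $m$ and $\omega$. Both $\rho^N$ and $1/(N+1)$ decrease in $N$, so they are positively correlated. Hence
$$4\delta/\rho\ge\frac{(1-\omega(1-\rho))^m}{m\omega+1}.$$
Since $\omega\to0$, we get $m\omega(1-\rho)\ge(1-o(1))\ln(1/\delta)$. The claim follows from $B/(1-\rho)\to V+\sqrt{VW}$.

**Type $\mathsf S$.** Fix $u\in(0,W)$ and put
$$G=W-u,\quad\Lambda=G+\tfrac12L(u,B),\quad\varepsilon_1=\varepsilon G/\Lambda,\quad\varepsilon_2=\varepsilon-\varepsilon_1.$$
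Now let $\mathbb E_0$ refer to the instance in which every stratum has law $N(0,G)$. Let $J$ consist of the $\lceil n\varepsilon_2^2/B\rceil$ strata with the smallest expected counts under that instance.

Take the hidden pair on $J$ with $(\varepsilon_2,u)$ in place of $(\varepsilon,W)$. Add independent $N(\pm\varepsilon_1,G)$ noise in every stratum, with the matching sign. The resulting instances lie in $\mathcal P(W,B)$ and have $\phi=\pm\varepsilon$.

Let $Z$ be the sum of all $m$ samples. The likelihood ratio of either instance against the reference instance is at least
$$(1+t)^{-N_J}\exp\Big(-\frac{\varepsilon_1|Z|}G-\frac{m\varepsilon_1^2}{2G}\Big).$$
As in Appendix A, its expectation under $\mathbb E_0$ is at most $2\delta$. Jensen's inequality and $\mathbb E_0|Z|\le\sqrt{mG}$ give
$$\ln\frac1{2\delta}\le m\omega\ln(1+t)+\frac{m\varepsilon_1^2}{2G}+\sqrt{\frac{m\varepsilon_1^2}G}.$$
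Here $\omega\ln(1+t)=(1+o(1))\varepsilon_2^2/L(u,B)$, and
$$\frac{\varepsilon_2^2}{L(u,B)}+\frac{\varepsilon_1^2}{2G}=\frac{\varepsilon^2}{2\Lambda}.$$
Thus $m\ge(2-o(1))\Lambda\ln(1/\delta)/\varepsilon^2$. Taking the supremum over $u$ finishes the proof. ∎

### C Proofs of Theorem 5.1 and Corollary 5.2

We use two standard facts.

*Medians* (cf. [7]). Let $c$ be a median of $N$ independent samples with mean $\mu$ and variance at most $\sigma^2$. If $(c-\mu)^2>x\sigma^2$, then at least $N/2$ samples deviate this much. By Chebyshev's inequality and a union bound,
$$\Pr\big((c-\mu)^2>x\sigma^2\big)\le(4/x)^{N/2}\qquad(x\ge1).\tag{5}$$

*Clipping* (cf. [1]). Put $\chi(d)=(e^d-1-d)/d^2$, so that $e^x\le1+x+\chi(d)x^2$ for $x\le d$. For $Z=\operatorname{clip}_d(X)$ we have $|Z-\mathbb EZ|\le d$, $\operatorname{Var}Z\le\operatorname{Var}X$ and $|X-Z|\le X^2/(2d)$. Hence
$$\ln\mathbb Ee^{\pm Z}\le\pm\mathbb EX+\frac{\mathbb EX^2}{2d}+\chi(d)\operatorname{Var}X.\tag{6}$$

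Condition on the centers and write $e_k=\mu_k-c_k$. Line 4 ensures $\kappa^2p_k/m_k\le\ell/(20L_k)$. Summing (6) over the fresh samples gives
$$\ln\mathbb Ee^{\pm\kappa(\hat\phi-\phi)}\le\frac\ell{20}\sum_k\frac{p_k}{L_k}\Big[\frac{e_k^2+\sigma_k^2}{2d_k}+\chi(d_k)\sigma_k^2\Big].\tag{7}$$

**Light strata.** These share $L_k=L:=L(W,B)$ and $d_k=d:=\max\{1,D\}$, where $D=\ln(1+B/W)$. By (5), $(c-\phi)^2\le11V$ except with probability $e^{-\ell}$. In that case the sum of $p_k(e_k^2+\sigma_k^2)$ over light strata is at most $12V$.

We have $V/d\le W+B/D\le2L$. We also have $\chi(d)W\le L$, because $\chi(1)<1$ and $\chi(D)W\le L/D$. So the light strata contribute at most $13$ to the sum in (7).

**Heavy strata.** Put $D_k=\ln(1+\varepsilon^2/(p_kW))$. Then
$$L_k/W=(e^{D_k}-1)/D_k\ge e^{D_k/2},\qquad m_kD_k\ge80\ell,\qquad m_k\ge4.$$
Let $U_k=We_k^2/(L_k\sigma_k^2)$, with $U_k=0$ if $\sigma_k=0$. For $x\ge1$, inequality (5) gives
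$$\Pr(U_k>4x)\le(xe^{D_k/2})^{-m_k/2}\le x^{-2}e^{-\ell}.$$
Thus $\mathbb E(U_k-4)_+\le4e^{-\ell}$.

The numbers $\pi_k=p_k\sigma_k^2/W$ sum to at most one. By Markov's inequality, except with probability $e^{-\ell}$,
$$\sum_{k\text{ heavy}}\frac{p_ke_k^2}{L_k}=\sum_{k\text{ heavy}}\pi_kU_k\le8.$$
The heavy strata then contribute at most $4+\frac12+\chi(1)<6$ to the sum in (7).

**Conclusion.** Outside an event of probability $2e^{-\ell}$, the right side of (7) is at most $\ell$. Since $\kappa\varepsilon=2\ell$, each tail then has probability at most $e^{-\ell}$. The total failure probability is at most $4e^{-\ell}=\delta$.

The allocation does not depend on the observed values. The sample size is at most $160\Gamma\ell+8n+3\ell$, and $\Gamma\ge W/\varepsilon^2\ge1$. This proves Theorem 5.1.

In Corollary 5.2, all strata are heavy, $t=n\varepsilon^2/W$ and $\Gamma=n/\ln(1+t)$. Substitute these into Theorems 4.1 and 5.1, and use $\delta\le1/4$ and $t/\ln(1+t)\le1+t$. ∎

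### D Proof of Lemma 5.3

Define
$$I_{\mathsf A}(t)=1-(1+t)^{-1/2},\qquad I_{\mathsf B}(t)=\tfrac12\ln(1+t),\qquad I_{\mathsf S}(t)=\ln(1+t).$$
Let $a,s>0$ and $I=I_{\mathsf X}(a^2/s^2)$. In each case $\Lambda_{\mathsf X}(s^2,a^2)\ge a^2/(2I)$. By (2) and the inequality $a\le I+a^2/(4I)$,
$$g_0(a,s):=a-\alpha_0a^2-\beta_0s^2\le I_{\mathsf X}(a^2/s^2).\tag{8}$$
Also write $g(a,s)=a-\alpha a^2-\beta s^2$ and $h(\mu,s)=\mu+\alpha\mu^2+\beta s^2$.

#### D.1 Quadratic tests for types A and B

For a polynomial $q$ of degree at most two, let $\bar q(s)$ be its expectation under any law with mean zero and variance $s^2$.

*Small gaps.* Let $q_*(x)=1+x+\beta x^2$, which is positive. Then
$$q_*(a+y)\,q_*(a-y)=q_*(a)^2+\big(2\beta q_*(a)-q_*'(a)^2\big)y^2+\beta^2y^4.$$
Since $\beta>1/2$, for small $|a|$ the middle coefficient is positive and $q_*(a)\ge e^a$. So we can fix $a_0$ with $0<a_0\le\frac12(\eta-\ln(1+\eta))$ such that
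$$q_*(x)\,q_*(x')\ge e^{x+x'}\quad\text{whenever }|x+x'|\le2a_0.\tag{9}$$

*Large gaps.* For $a,s>0$, put $z=s^2/a$, $w=\sqrt{z^2+s^2}$ and
$$q_{a,s}(x)=\frac{(x+z)^2+w^2}{2w(a+z)}.$$
By Cauchy–Schwarz, $((x+z)^2+w^2)(w^2+(x'+z)^2)\ge w^2(x+x'+2z)^2$. Therefore
$$q_{a,s}(x)\,q_{a,s}(x')\ge1\ \text{ if }x+x'\ge2a,\qquad\bar q_{a,s}(s)=\frac w{a+z}=\Big(1+\frac{a^2}{s^2}\Big)^{-1/2}.\tag{10}$$

*A finite family.* Let $\zeta=\min\{a_0,\eta a_0^2/2\}$. The set
$$\mathcal K=\{(a,s):a\ge a_0,\ s\ge0,\ g(a,s)\ge-\zeta\}$$
is compact, and $g_0\ge g+2\zeta$ on it. By uniform continuity of $g_0$ and by (8), there is a finite set $\mathcal F\subset(0,\infty)^2$ such that every $(a,s)\in\mathcal K$ has a point $(a',s')\in\mathcal F$ with
$$a'\le a,\qquad s'\ge s,\qquad I_{\mathsf X}(a'^2/s'^2)\ge g(a,s)+\zeta.\tag{11}$$
Let $\mathcal Q$ consist of the polynomials $q_{a',s'}$ for $(a',s')\in\mathcal F$, together with the constants $1$ and $1/(1+\eta)$.

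#### D.2 The statistic for types A and B

Let $N$ be the number of samples. For $q\in\mathcal Q$, define
$$T^\pm_q(\mu,s)=\prod_{j\le N}q(\pm(Y_j-\mu))\times\begin{cases}\bar q(s)^{-r}&\text{for type }\mathsf B,\\ e^{(1+\eta)r(1-\bar q(s))}&\text{for type }\mathsf A.\end{cases}$$
Then set
$$E^\pm(\mu,s)=\prod_{j\le\min\{N,r\}}\frac{q_*(\pm(Y_j-\mu))}{1+\beta s^2}+\frac1{n|\mathcal Q|}\sum_{q\in\mathcal Q}T_q^\pm(\mu,s).$$
At the true $(\mu,s)$, the first product and each $T_q^\pm$ have expectation one. So $\mathbb EE^\pm(\mu,s)=1+1/n$.

Choose $C$ so that $r\zeta\ge\ln(n|\mathcal Q|)$. We claim that for all data and all $(\mu_1,s_1)$ and $(\mu_2,s_2)$,
$$\ln E^+(\mu_1,s_1)+\ln E^-(\mu_2,s_2)\ge-rh(\mu_1,s_1)-rh(-\mu_2,s_2).\tag{12}$$

Put $a=(\mu_2-\mu_1)/2$ and $s^2=(s_1^2+s_2^2)/2$. Since $\mu_1^2+\mu_2^2\ge2a^2$, the right side of (12) is at most $2rg(a,s)$. For every sample, the two arguments $Y_j-\mu_1$ and $\mu_2-Y_j$ sum to $2a$.

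If $|a|\le a_0$ and $N\ge r$, keep only the first product in each of $E^+$ and $E^-$. By (9), the left side of (12) is at least $2r(a-\beta s^2)\ge2rg(a,s)$.

In the remaining cases, by the choice of $C$, it suffices to find $q\in\mathcal Q$ with
$$\ln T_q^+(\mu_1,s_1)+\ln T_q^-(\mu_2,s_2)\ge2r(g(a,s)+\zeta).\tag{13}$$

*Case 1: $|a|\le a_0$ and $N<r$.* This occurs only for type $\mathsf A$. Take $q=1/(1+\eta)$. Each logarithm in (13) is at least $r(\eta-\ln(1+\eta))\ge2ra_0\ge r(g(a,s)+\zeta)$.

*Case 2: $|a|>a_0$ and $(a,s)\notin\mathcal K$.* Then $g(a,s)\le-\zeta$, so $q=1$ works.

*Case 3: $(a,s)\in\mathcal K$.* Take $q=q_{a',s'}$ from (11). By (10), the factors that depend on the samples multiply to at least one. Moreover,
$$\tfrac12\big(\bar q(s_1)+\bar q(s_2)\big)=\bar q(s)\le(1+a'^2/s'^2)^{-1/2}.$$
So the normalizing factors contribute at least $2rI_{\mathsf X}(a'^2/s'^2)$ to the left side of (13). This is immediate for type $\mathsf A$ and follows from the AM–GM inequality for type $\mathsf B$. Now (11) gives (13).

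This proves (12). Define
$$\Phi=\inf_{\mu\in\mathbb R,\ s\ge0}\big\{rh(\mu,s)+\ln E^+(\mu,s)\big\}.$$
It is finite by (12), and measurable by continuity in $(\mu,s)$. At the true parameters, $e^\Phi\le e^{rh(\mu,s)}E^+(\mu,s)$ by definition, and $e^{-\Phi}\le e^{rh(-\mu,s)}E^-(\mu,s)$ by (12). Taking expectations gives (3).

#### D.3 The statistic for type S

We use an influence function of Catoni [5]. Let $\psi$ be the odd function with $\psi(y)=-\ln(1-y+y^2/2)$ on $[0,1]$ and $\psi(y)=\ln2$ for $y\ge1$. It satisfies
$$|\psi(y)|\le\min\{|y|,1\},\qquad e^{\psi(y)}\le1+y+y^2/2.$$

Put $M=\lceil1/\eta\rceil$. Call the stratum *flagged* if $\sum_{j\le r}\min\{Y_j^2,1\}>\tau^3r$, where $\tau\in(0,1)$ is chosen below. If it is not flagged, set $\Phi=\sum_{j\le r}\psi(Y_j)$. Otherwise set $\Phi=\sum_{j\le Mr}\psi(Y_j'/M)$, using fresh samples $Y'_j$. By symmetry, it suffices to bound $\mathbb Ee^\Phi$.

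Write $\nu=\mu^2+s^2$, $h_0=\mu+\alpha_0\mu^2+\beta_0s^2$ and $R=e^{r(h_0+\eta\nu/2)}$. By Markov's inequality, the stratum is flagged with probability at most $\nu/\tau^3$. Hence
$$\mathbb E[e^\Phi;\text{flagged}]\le\frac\nu{\tau^3}\,e^{r(\mu+\nu/(2M))}\le\frac\nu{\tau^3}R.$$
We next show that $U:=\mathbb E[e^\Phi;\text{not flagged}]$ is at most $R$.

*Case 1: $\nu$ is small.* We have $U\le(1+\mu+\nu/2)^r$ and
$$\ln(1+\mu+\nu/2)=\mu+s^2/2+O(\nu^{3/2}).$$
Since $\beta_0\ge1/2$, there is $\xi>0$, independent of $\tau$, such that $U\le R$ whenever $\nu\le\xi$.

For the other cases, require $\tau<\eta\xi/8$. If the stratum is not flagged, then $|\Phi|\le\tau r$ by Cauchy–Schwarz, and at most $\tau r$ samples have $|Y_j|>\tau$.

*Case 2: $\nu>\xi$ and $h_0\ge-\eta\nu/4$.* Here $U\le e^{\tau r}\le R$.

*Case 3: $\nu>\xi$ and $h_0<-\eta\nu/4$.* Put $a=-\mu$. Then $\sqrt\nu\ge a>\eta\nu/4$, so $a>\eta\xi/4>\tau$ and $\nu<16/\eta^2$. Cantelli's inequality and (8) give
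$$\Pr(Y_j\ge-\tau)\le\frac{s^2}{s^2+(a-\tau)^2}\le e^{-g_0(a-\tau,s)}.$$
A union bound over the exceptional samples yields
$$U\le\exp\Big(r\big[\tau+\tau\ln(e/\tau)-(1-\tau)g_0(a-\tau,s)\big]\Big).$$
As $\tau\to0$, the bracket tends to $-g_0(a,s)=h_0$, uniformly on this bounded set of parameters. Fix $\tau$ so small that the difference is at most $\eta\xi/2$. Then $U\le R$.

Altogether, $\mathbb Ee^\Phi\le(1+\nu/\tau^3)R$. This is at most $e^{r(h_0+\eta\nu)}=e^{rh(\mu,s)}$ once $r\ge2/(\eta\tau^3)$. ∎

### E Proof of Theorem 5.4

Theorem 4.2 gives the lower bounds. For the upper bounds, fix $\eta\in(0,1)$ and put
$$\ell=\ln\frac4\delta,\quad\Lambda'=2\big(\alpha(B+\eta)+\beta W\big),\quad\lambda=\frac\varepsilon{\Lambda'},\quad r=\Big\lceil\frac{2\Lambda'(\ell+1)}{n\varepsilon^2}\Big\rceil.$$
The hypotheses give $r/\ln n\to\infty$ and $\ell=o(nr)$. Implied constants below may depend on $W$, $B$ and $\eta$.

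First compute a median $c$ of $\lceil2\ell\rceil$ averages, each of $\lceil11V/\eta\rceil$ unstratified samples. This uses $O(\ell)$ samples. By (5), $(c-\phi)^2\le\eta$ except with probability $e^{-\ell}$. Condition on such a value of $c$.

In each stratum, apply Lemma 5.3 to the rescaled samples $\lambda(Y-c)$. This gives independent statistics $\Phi_1,\dots,\Phi_n$. Output
$$\hat\phi=c+\frac1{nr\lambda}\sum_k\Phi_k.$$
Since $\frac1n\sum_k(\mu_k-c)^2\le B+\eta$, summing (3) gives
$$\ln\mathbb Ee^{\pm nr\lambda(\hat\phi-\phi)}\le nr\lambda^2\Lambda'/2+1.$$
Each tail at distance $\varepsilon$ therefore has probability at most $\exp(1-nr\varepsilon^2/(2\Lambda'))\le e^{-\ell}$.

It remains to count the samples used after computing $c$.

- **Type $\mathsf B$** uses exactly $nr$ samples.
- **Type $\mathsf A$** takes a Poisson number of unstratified samples with mean $(1+\eta)nr$, which makes the stratum counts independent Poisson variables. The total exceeds $(1+2\eta)nr$ with probability $e^{-\Omega(nr)}\le e^{-\ell}$.
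- **Type $\mathsf S$** uses $nr$ samples in the first stage. Let $Q$ be the sum of $\min\{\lambda^2(Y-c)^2,1\}$ over these samples. Then $\mathbb EQ\le nr\lambda^2(V+\eta)=O(\ell)$ and $\mathbb Ee^Q\le e^{2\mathbb EQ}$. So $Q=O(\ell)$ except with probability $e^{-\ell}$. At most $Q/(\tau^3r)$ strata are flagged, and they use $O(\ell)$ further samples.

Cap the budget at $(1+3\eta)nr$, and output zero if the cap would be exceeded. The total failure probability is at most $4e^{-\ell}=\delta$. Finally, $nr=(2+o(1))\Lambda'\ln(1/\delta)/\varepsilon^2$, and $\Lambda'\to\Lambda_{\mathsf X}$ as $\eta\to0$. ∎

### F Proof of Theorem 6.1

Fix a small $\gamma>0$. Call stratum $k$ *central* if $\gamma n\le k\le(1-\gamma)n$. There are $n'=(1-2\gamma+o(1))n$ central strata. Each contains at least $2^{cn}$ coalitions, for some $c=c(\gamma)>0$. Put $\varepsilon'=(1+\gamma)\varepsilon n/n'$.

Consider the hard instances of Appendices A and B for $n'$ equal weights, accuracy $\varepsilon'$ and class $\mathcal P((1-\gamma)W,(1-\gamma)B)$. Each has value $\theta=\pm\varepsilon'$. Each sample is a variable of magnitude $O(n+1/\varepsilon)$, possibly plus a Gaussian with bounded parameters. So all fourth moments are $2^{o(n)}$.

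Given such an instance, define a random game. For each $\mathcal S\not\ni i$ in a central stratum, draw $v(\mathcal S\cup\{i\})$ independently from the corresponding law. Set all other utilities to zero.

By Chebyshev's inequality, except with probability $2^{-\Omega(n)}\le\delta$, the first two empirical moments of every central stratum are within $2^{-cn/4}$ of their expectations. On this event:

- the within-stratum variance of the game is at most $(1-\gamma)W+o(1)$;
- its between-stratum variance is at most $(1-\gamma)B+\theta^2+o(1)$;
- the Shapley value of player $i$ is within $2^{-cn/4}\le\gamma\varepsilon$ of $n'\theta/n$.

For large $n$, the game therefore satisfies (1). Multiplying the algorithm's output by $n/n'$ estimates $\theta$ with error less than $\varepsilon'$, with probability at least $1-2\delta$.

This procedure can be run in the sampling model. Draw each utility when it is first queried, and reuse it afterwards. For type $\mathsf A$, each central query takes the next unstratified sample and assigns it to a uniformly random coalition of its stratum, keeping the earlier value if that coalition has appeared before. The simulation preserves the type and uses at most one sample per query.

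Appendices A and B use accuracy only on their hard instances. Their bounds therefore apply with parameters $(n',\varepsilon',2\delta,(1-\gamma)W,(1-\gamma)B)$. The functions $L$ and $\Lambda_{\mathsf X}$ are monotone and homogeneous, and $n'\varepsilon'^2\ge n\varepsilon^2$. So the bounds lose only a factor $1-O(\gamma)-o(1)$. Letting $\gamma\to0$ proves both parts. ∎
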